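# Linear Junta Testing and Estimation with Nearly Logarithmic Dependence on Surface Area

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Boolean functions on Gaussian space that depend on only $k$ unknown directions, called linear $k$-juntas. De, Mossel and Neeman showed that linear $k$-juntas of surface area at most $s$ can be tested with $\mathrm{poly}(ks/\varepsilon)$ queries, and that non-adaptive testers need $s^{\Omega(1)}$ queries. We show that adaptivity helps exponentially: $\mathrm{poly}(k/\varepsilon)\cdot\tilde O(\log s)$ queries suffice in every dimension $n$, and $\Omega(k\log s)$ are necessary. We also find the relevant subspace using $n\cdot\mathrm{poly}(k/\varepsilon)\cdot\tilde O(\log s)$ queries, against a lower bound of $\Omega(nk\log s)$. This determines the dependence on $s$ in both problems up to a power of $\log\log s$.

## 1 Introduction

A classifier on a high-dimensional space often uses only a few linear features of its input. A function $f\colon\mathbb R^n\to\{0,1\}$ is a *linear $k$-junta* if
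$$f(x)=g(Wx)\quad\text{for all }x,\tag{1}$$
where $W\in\mathbb R^{k\times n}$ has orthonormal rows. We access $f$ by querying its values, and measure distances under the standard Gaussian measure $\gamma$.

De, Mossel and Neeman [5] introduced the problem of testing this property, motivated in part by the compression of deep networks. They showed that no finite tester exists without a regularity assumption. For Gaussian surface area at most $s$, they gave a non-adaptive tester with $\mathrm{poly}(ks/\varepsilon)$ queries and a non-adaptive lower bound of $s^{1/10}$. Their later tolerant tester [6] makes $k^{\mathrm{poly}(s/\varepsilon)}$ queries. The agnostic learner of [7] uses related ideas, also at a cost at least polynomial in $s$.

For adaptive testers, the lower bound of [5] yields only $\Omega(\log s)$, leaving an exponential gap. This gap matters in the motivating example. The sign of a ReLU network with $S$ units has its boundary inside $(S+1)2^S$ hyperplanes, so $\log s=O(S)$. On the other hand, the sawtooth networks of [17] have $s=2^{\Omega(S)}$.

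Our starting point is the work of Tao, Zhang, Wang, Zhang and Li [16] on gradient testing and estimation by comparisons. They measure a hidden linear form at $y$ in units of a reference direction, by searching for the multiple of that direction which cancels $y$. Every further bit of precision has the same cost, and checking a direction has a cost independent of precision and dimension. We carry this scheme over to $k$ hidden forms seen through an arbitrary function $g$. The main obstacle is that $g$ is not monotone, so their binary search is unavailable.

**Main results.** We consider the following two problems.

**Problem 1 (Junta testing).** Accept if $f$ is a linear $k$-junta of surface area at most $s$. Reject if $f$ is $\varepsilon$-far from every linear $k$-junta.

**Problem 2 (Subspace estimation).** Given a linear $k$-junta $f$ of surface area at most $s$, output a subspace $E$ of dimension at most $k$ such that $f$ is $\varepsilon$-close to a function of the projection onto $E$.

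Table 1 lists our bounds, where $\tilde O(\log s)$ means $\log s\cdot(\log\log s)^{O(1)}$.

**Table 1.** Adaptive query complexity. The lower bounds are for constant $\varepsilon$, $s\ge\mathrm{poly}(k)$ and $n\ge3k$.

| | Junta testing | Subspace estimation |
|---|---|---|
| Upper bound | $\mathrm{poly}(k/\varepsilon)\,\tilde O(\log s)$ (Theorem 1) | $n\,\mathrm{poly}(k/\varepsilon)\,\tilde O(\log s)$ (Theorem 2) |
| Lower bound | $\Omega(k\log s)$ (Theorem 3) | $\Omega(nk\log s)$ (Theorem 4) |

The tester of [5] also rejects functions that are far from the juntas of surface area at most $(1+\varepsilon)s$. Corollary 1 gives this guarantee at our query cost. For ReLU networks with $S$ units, our tester makes $\mathrm{poly}(k/\varepsilon)\,\tilde O(S)$ queries, where the bound of [5] can be exponential in $S$.

## 2 Preliminaries

### 2.1 Notation

All functions are Borel, $k\le n$, and $s\ge16$. For $\mathcal S=f^{-1}(1)$ with closed $r$-neighborhood $\mathcal S^r$, the surface area is
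$$\mathrm{surf}(f)=\liminf_{r\to0}\gamma(\mathcal S^r\setminus\mathcal S)/r.$$
Under (1), $\mathrm{surf}(f)=\mathrm{surf}(g)$. The letters $Z,Z'$ denote fresh standard Gaussian vectors. For $V\succ0$ we write $\|e\|_V=\|V^{-1/2}e\|$. We use the bound $d_{\rm TV}(N(0,I),N(\mu,I))\le\|\mu\|/2$ without comment.

If $e_0,\dots,e_h\in\mathbb R^k$ are i.i.d., then
$$\Pr\Big[e_0e_0^\top\not\preceq\sum_{i=1}^h e_ie_i^\top\Big]\le\frac{2k}{h+1}.\tag{2}$$
Indeed, the leverage scores of the $h+1$ vectors sum to at most $k$, and the event says that the score of $e_0$ exceeds $1/2$. This symmetry argument is standard; see [4].

### 2.2 Gaussian Windows

Fix $g\colon\mathbb R^k\to\{0,1\}$ with $\mathrm{surf}(g)\le s$. A *window* is a nondegenerate Gaussian measure on $\mathbb R^k$. The lemmas of this section are proved in Appendix A.

**Lemma 1.** Each window $\omega=N(\mu,C)$ can be assigned a number $\mathrm{per}(\omega)\in[0,\infty]$ such that, with $p=\int g\,d\omega$:

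- (a) $p(1-p)\le\|C\|^{1/2}\,\mathrm{per}(\omega)$;
- (b) $\|\nabla_\mu p\|\le\mathrm{per}(\omega)$;
- (c) if a random window satisfies $\mathbb E\,\omega\le2\gamma$ as measures, then $\mathbb E\,\mathrm{per}(\omega)\le2s$.

Let $X\sim N(0,(1-\frac1{4k})I_k)$. The *instability* of a covariance matrix $C$ is
$$\mathrm{inst}(C)=\Pr[g(X+C^{1/2}Z)\ne g(X+C^{1/2}Z')].$$

**Lemma 2.** Let $C_i\succeq0$, $C=\sum_iC_i\preceq I/(4k)$, and $K\ge1$. For $Y\sim\gamma$,
$$\mathbb E\,\mathrm{Var}\big(g(Y)\mid Y+\sqrt K\,C^{1/2}Z\big)\le K\sum_i\sqrt{\mathrm{inst}(C_i)}.$$

### 2.3 Almost Rotation-Invariant Distributions

Let $R_\phi(y_1,y_2)=(y_1\cos\phi+y_2\sin\phi,\,-y_1\sin\phi+y_2\cos\phi)$, with $\phi$ uniform in $[0,2\pi)$.

**Lemma 3.** Let $\nu$ be a distribution with a density on $\mathbb R^d$. If $\mathbb E_\phi\, d_{\rm TV}(\nu^{\otimes2},R_\phi\nu^{\otimes2})\le\delta$, then $\nu$ is within total variation distance $100\sqrt\delta$ of a centered Gaussian.

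This lemma is not new. It is a classical form of the robustness of the rotation test for bosonic states, proved by Briët, Castro-Silva, Walter and Witteveen [2] using a spectral gap on three copies; see also [10, 18]. We include a proof for completeness.

## 3 Adaptive Algorithms

Both algorithms rest on a subroutine that replaces binary search. Throughout, $m=k+1$.

### 3.1 Finding a Stable Window

Given $H\in\mathbb R^{n\times m}$, a linear $k$-junta is constant along $Hv$ for every $v\in\ker WH$. Algorithm 1 finds a covariance matrix that is long in these unknown directions and has small instability.

> **Algorithm 1: Window$(H,\delta)$**
>
> Set $\lambda=\lceil C_0(k/\delta+\ln\ln s)\rceil$ for a large absolute constant $C_0$. Set $\eta=\lambda^{-3}$, $N=\lambda^4$, $J=\lambda^6$, $L=\lambda^3+\lceil4\ln s\rceil$, $T=L/\eta$, $\Gamma=2e^{2Lm/N}$, and $r_t=(1-\eta)^{t/2}$.
>
> Let $\Sigma^{(1)}=I_m$. For rounds $j=1,\dots,J$:
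>
> 1. Set $\Sigma_0=\Sigma^{(j)}$ and draw $x_0\sim N(0,(1-\frac1{4k})I_n)$.
> 2. For $t=0,\dots,T-1$:
>    - Query $N$ independent points $x_t+r_tH\Sigma_t^{1/2}Z$. Let $\hat p$ be the average of $f$. Let $\hat a$ be the average of $f\cdot Z$, projected onto the unit ball. Set $\kappa=1$ if $\hat p\le1/2$, and $\kappa=-1$ otherwise.
>    - Set $\Sigma_{t+1}=\Sigma_t^{1/2}(I-\eta\hat a\hat a^\top)\Sigma_t^{1/2}$ and $D=r_t^2\Sigma_t-r_{t+1}^2\Sigma_{t+1}$.
>    - Draw independent $\xi^+,\xi^-\sim N(0,I_m)$ and set $x^\pm=x_t+HD^{1/2}\xi^\pm$. Let $\hat p^\pm$ be the average of $f$ at $N$ independent points $x^\pm+r_{t+1}H\Sigma_{t+1}^{1/2}Z$.
>    - Let $u$ be $\lambda\kappa(\hat p^+-\hat p^-)$ clipped to $[-1,1]$. Set $x_{t+1}=x^\pm$ with probability $(1\pm u)/2$.
> 3. Set $\Sigma^{(j+1)}=(\Sigma_T^{-1}/\Gamma+I)^{-1}$.
>
> Return $\Sigma^{(j)}$ for a uniformly random $j\in\{1,\dots,J\}$.

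The intuition is as follows. With $u=0$, a round is a discrete form of Eldan's stochastic localization [9]. By the surface area bound, its last window almost always sees essentially one label. The bias $u$ keeps both labels present. The relative entropy needed to force this unlikely event is controlled by the gradients met along the way, so those gradients must be large.

Each gradient is orthogonal to the invariant directions. Shrinking along it therefore reduces volume while almost preserving those directions. Such shrinking is familiar from space dilation [15] and halfspace learning [8].

**Proposition 1.** Let $\delta\le1/32$. Algorithm 1 makes $\mathrm{poly}(k/\delta)\,\tilde O(\log s)$ queries and returns a matrix $0\prec\Sigma\preceq I$. Under (1), the law of $\Sigma$ depends only on $g$ and $A=WH$. If moreover $\mathrm{surf}(g)\le s$, $A$ has rank $k$, and $\|A\|^2\le1/(4k)$, then

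- (i) $\mathbb E[v^\top\Sigma^{-1}v]\le2\|v\|^2$ for every $v\in\ker A$;
- (ii) $\mathbb E\,\mathrm{inst}(A\Sigma A^\top)\le3\delta$.

*Proof.* There are $3NTJ=3\lambda^{13}L$ queries. The other claims preceding (i) and (ii) are immediate from the algorithm.

Within a round, let $\omega_t=N(Wx_t,\,r_t^2A\Sigma_tA^\top)$ and $p_t=\int g\,d\omega_t$. Let $\nabla_t$ be the gradient of $p_t$ with respect to the mean of $\omega_t$. Differentiating the Gaussian density gives
$$a_t:=\mathbb E_Z\big[Z\,f(x_t+r_tH\Sigma_t^{1/2}Z)\big]=r_t\Sigma_t^{1/2}A^\top\nabla_t.\tag{3}$$
Bessel's inequality gives $\|a_t\|\le1/2$. Conditionally on the past, $\mathbb E\|\hat a-a_t\|^2\le m/N$.

*Step 1: the kernel stays long.* Let $v\in\ker A$ and $z=\Sigma_t^{-1/2}v$. By (3), $\langle a_t,z\rangle=0$. Hence
$$v^\top\Sigma_{t+1}^{-1}v=\|z\|^2+\frac{\eta\langle\hat a,z\rangle^2}{1-\eta\|\hat a\|^2}\le\big(1+2\eta\|\hat a-a_t\|^2\big)\,v^\top\Sigma_t^{-1}v.$$
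Over $T$ steps the expectation grows by a factor of at most $\Gamma/2$. Thus $q_j=\mathbb E[v^\top(\Sigma^{(j)})^{-1}v]$ satisfies $q_1=\|v\|^2$ and $q_{j+1}\le q_j/2+\|v\|^2$. This proves (i).

*Step 2: the law of the next center.* Put $\beta=\lambda^3e^{-\lambda/32}$. Since $\ln s\le e^{\lambda/C_0}$, the quantity $T\beta e^{\lambda/64}$ is below any prescribed constant once $C_0$ is large.

Condition on the past and on $\hat p,\hat a$. Let $\Delta(\xi)$ and $a(\xi)$ be the values of $p_{t+1}-p_t$ and $a_{t+1}$ when the next center is $x_t+HD^{1/2}\xi$. For $\xi\sim\gamma$, the average of $\omega_{t+1}$ is $\omega_t$, so $\mathbb E_\gamma\Delta=0$. Also $0\preceq D\preceq2\eta r_t^2\Sigma_t\preceq4\eta r_{t+1}^2\Sigma_{t+1}$, so (3) gives
$$\|\nabla\Delta(\xi)\|^2\le4\eta\|a(\xi)\|^2\le\eta.\tag{4}$$
By Gaussian concentration,
$$\Pr_\gamma[|\Delta|>1/(4\lambda)]\le2e^{-\lambda/32}.\tag{5}$$
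Together with Hoeffding's inequality for $\hat p^\pm$, this shows that clipping occurs with probability at most $8e^{-\lambda/32}$.

Exchanging the two candidates negates $u$. The selected $\xi$ therefore has density $w(\xi)=1+\mathbb E[u\mid\xi^+=\xi]\in[0,2]$ with respect to $\gamma$. The estimates $\hat p^\pm$ are unbiased, so
$$w=1+\lambda\kappa\Delta+\mathrm{err},\qquad|\mathrm{err}|\le\lambda,\qquad\mathbb E_\gamma|\mathrm{err}|\le8\lambda e^{-\lambda/32}.\tag{6}$$

*Step 3: both labels stay present.* If $\kappa=1$, then (6) and the inequality $(1+y)e^{-y}\le1$ give
$$\mathbb E_\gamma\big[w\,e^{-\lambda(p_t+\Delta)}\big]\le e^{-\lambda p_t}+O(\beta).$$
The event that $\kappa=-1$ and $p_{t+1}<1/4$ requires $|\hat p-p_t|>1/8$ or $|\Delta|>1/8$. It has probability $O(\beta)$, by Hoeffding's inequality, (5), and $w\le2$. Combining the two cases and summing over $t$,
$$\mathbb E[e^{-\lambda p_T}\mid x_0,\Sigma_0]\le e^{-\lambda p_0}+O(T\beta).$$
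The same holds with $1-p$ in place of $p$.

Let $\mathcal B$ be the event $p_T\in[\delta/2,1-\delta/2]$. If $p_0\in[\delta,1-\delta]$, Markov's inequality shows that $\mathcal B$ fails with probability at most $2e^{-\lambda\delta/2}+O(T\beta e^{\lambda\delta/2})\le1/2$.

*Step 4: the gradients are large.* Fix $\Sigma_0$ and put $\alpha=\Pr[p_0\in[\delta,1-\delta]]$. Let $P$ be the joint law of $x_0$ and of the triples $(\hat p,\hat a,\xi)$ in the round, where $\xi$ is the selected vector. Let $Q$ be the same law when $u$ is replaced by $0$. Step 3 gives $P(\mathcal B)\ge\alpha/2$.

Under $Q$, the average of $\omega_t$ is $N(0,(1-\frac1{4k})I+A\Sigma_0A^\top)$. Its covariance lies between $(1-\frac1{4k})I$ and $I$, so this measure is at most $2\gamma$. Lemma 1(c) and $dP/dQ\le2^T$ give
$$\mathbb E_Q\,\mathrm{per}(\omega_t)\le2s,\qquad\mathbb E_P\,\mathrm{per}(\omega_t)\le2^{T+1}s.\tag{7}$$
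By Lemma 1(a) and $r_T\le e^{-L/2}$, we have $Q(\mathcal B)\le8sr_T/\delta\le e^{-L/4}$. Consequently
$$\mathrm{KL}(P\|Q)\ge P(\mathcal B)\ln\frac1{Q(\mathcal B)}-\ln2\ge\frac{\alpha L}8-1.$$

In the chain rule for relative entropy, one step contributes at most $\mathbb E_\gamma(w-1)^2$. By (6), the Gaussian Poincaré inequality, and (4),
$$\mathbb E_\gamma(w-1)^2\le2\lambda^2\mathbb E_\gamma\Delta^2+O(\beta)\le8\lambda^2\eta\,\mathbb E_\gamma\|a\|^2+O(\beta).$$
Outside the event in (5) we have $w+|\mathrm{err}|\ge1/2$. Hence $\mathbb E_\gamma\|a\|^2\le2\,\mathbb E_\gamma[w\|a\|^2]+O(\beta)$. Summing over the steps gives
$$\mathrm{KL}(P\|Q)\le16\lambda^2\eta\sum_{t=1}^T\mathbb E_P\|a_t\|^2+1.$$
Comparing the two bounds and dropping the term $t=T$, we obtain
$$\eta\sum_{t=0}^{T-1}\mathbb E_P\|a_t\|^2\ge\frac{\alpha L}{128\lambda^2}-2.\tag{8}$$

*Step 5: a bounded potential.* Let $\tau=64^{-T}$ and $\Phi(\Sigma)=-\ln\det(\Sigma+\tau I)$. On $0\prec\Sigma\preceq I$, this function varies by at most $6mT$. Put $\Lambda=\Sigma_t(\Sigma_t+\tau I)^{-1}$, so that $0\preceq\Lambda\preceq I$. Then
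$$\Phi(\Sigma_{t+1})-\Phi(\Sigma_t)=-\ln(1-\eta\,\hat a^\top\Lambda\hat a)\ge\eta\big(\tfrac12a_t^\top\Lambda a_t-\|\hat a-a_t\|^2\big).$$
By (3) and Lemma 1(b),
$$a_t^\top(I-\Lambda)a_t\le\min\{1,\tau\|\nabla_t\|^2\}\le\sqrt\tau\,\mathrm{per}(\omega_t).$$
By (7), the right side has expectation at most $2s\,4^{-T}\le1/T$ under $P$. Thus (8) gives
$$\mathbb E[\Phi(\Sigma_T)-\Phi(\Sigma_0)]\ge\frac{\alpha L}{256\lambda^2}-2-\frac{Lm}N.$$
Since $\Sigma^{(j+1)}\preceq\Gamma\Sigma_T$, line 3 lowers $\Phi$ by at most $m\ln\Gamma\le m+2Lm^2/N$.

Let $\bar\alpha$ be the average of $\mathbb E\,\alpha$ over the $J$ rounds. Summing the changes of $\Phi$ gives
$$\bar\alpha\le\frac{256\lambda^2}L\Big(\frac{6mT}J+2m+\frac{3Lm^2}N\Big)\le256\Big(\frac{8m}\lambda+\frac{3m^2}{\lambda^2}\Big)\le\delta.$$
Finally, $\mathrm{inst}(A\Sigma_0A^\top)=2\,\mathbb E_{x_0}[p_0(1-p_0)]\le2\delta+\alpha$. This proves (ii). ∎

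### 3.2 Reading the Hidden Coordinates

We now express a vector in units of $k$ random reference directions. They are the columns of a matrix $G\in\mathbb R^{n\times k}$ with i.i.d. standard Gaussian entries. Under (1), put $M=WG$ and $c(y)=M^{-1}Wy$. Then $y-Gc(y)$ is an invariant direction of $f$. For $k=1$, $c(y)$ is the ratio of inner products that [16] finds by binary search.

We cannot recover $c(y)$ in directions that $g$ ignores. Instead, a random shift makes the error almost independent of $y$, as in self-correction [1]. We then learn the shape of the error from inputs whose coordinates are known.

> **Algorithm 2: Coordinates$(\zeta)$**
>
> Set $N_0=\lceil400k/\zeta\rceil$, $R=100k^2/\zeta$, $B=200N_0(1+kR^2)$, $\theta=(2k^3B)^{-1/2}$, $K=B/(\zeta\theta)^2$, and $\delta=(\zeta/(200KN_0))^2$.
>
> 1. Draw $G$.
> 2. Define Solve$(y)$: compute $\Sigma=\mathrm{Window}(\theta[G,y],\delta)$, and return the $\hat c\in\mathbb R^k$ for which $v=(-\hat c,1)$ minimizes $v^\top\Sigma^{-1}v$.
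> 3. Define Read$(y)$: draw $\rho$ uniformly from $[-R,R]^k$, and return $\mathrm{Solve}(y+G\rho)-\rho$.
> 4. For $i=1,\dots,N_0$, draw $\rho_i$ uniformly from $[-R,R]^k$ and run Solve$(G\rho_i)$. With $\Sigma_i$ the matrix it computes, set $U_i=[I,\rho_i]\,\Sigma_i\,[I,\rho_i]^\top$.
> 5. Return the procedure Read and the matrix $V=B\sum_iU_i\succ0$.

Each call to Read uses the same $G$ and otherwise fresh randomness.

**Proposition 2.** Let $\zeta\le1/100$. Algorithm 2 and each call to Read make $\mathrm{poly}(k/\zeta)\,\tilde O(\log s)$ queries. If (1) holds with $\mathrm{surf}(g)\le s$, then with probability at least $0.95$ the output satisfies, for $y\sim\gamma$:

- (a) $\Pr[\|\mathrm{Read}(y)-c(y)\|_V>1]\le\zeta$;
- (b) $\mathbb E\,\mathrm{Var}\big(f(y)\mid c(y)+\zeta^{-1}V^{1/2}Z\big)\le\zeta$.

*Proof.* The query bound holds because $1/\delta=\mathrm{poly}(k/\zeta)$. We will discard five events, each of probability at most $0.01$.

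The matrix $M$ has i.i.d. standard Gaussian entries. By Markov's inequality we may assume $\|M\|\le10k$. Each row of $M^{-1}$ has norm distributed as $1/|N(0,1)|$, so we may also assume $\|M^{-1}\|_F\le100k^{3/2}$. Fix such a $G$.

Consider Solve on an input with coordinates $c\in[-R,R]^k$. Here $A=\theta M[I,c]$ has rank $k$ and $\|A\|^2\le1/(4kN_0)$, so Proposition 1 applies. The kernel of $A$ contains $v_*=(-c,1)$. The error is $e=\hat c-c=-[I,c]v$. Since $vv^\top\preceq(v^\top\Sigma^{-1}v)\Sigma$ and $v$ is the minimizer,
$$ee^\top\preceq(v_*^\top\Sigma^{-1}v_*)\,[I,c]\,\Sigma\,[I,c]^\top.$$
By Proposition 1(i), the scalar factor has expectation at most $2(1+kR^2)$. We may therefore assume that it is at most $B$ in every run of line 4. As $c(G\rho_i)=\rho_i$, the errors $e_i$ of those runs then satisfy $\sum_ie_ie_i^\top\preceq V$.

Let $e$ be an independent copy of the $e_i$. By (2) and Markov's inequality, we may assume that
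$$\Pr_e\Big[ee^\top\not\preceq\sum_ie_ie_i^\top\Big]\le200k/N_0\le\zeta/2.$$
The error of Read$(y)$ is the error of Solve at coordinates $c(y)+\rho$, and its law depends only on these coordinates. Moreover,
$$d_{\rm TV}(c(y)+\rho,\ \rho)\le\mathbb E\|c(y)\|_1/(2R)\le50k^2/R=\zeta/2.$$
Since $\|e\|_V\le1$ is equivalent to $ee^\top\preceq V$, this proves (a).

For (b), put $C_i=\theta^2MU_iM^\top$. This is the matrix $A\Sigma A^\top$ of run $i$, so $C=\sum_iC_i\preceq I/(4k)$. Multiplying the observation in (b) by $M$ gives $Wy$ plus independent Gaussian noise of covariance $KC$. By Lemma 2 and Proposition 1(ii), the left side of (b) has expectation at most $KN_0\sqrt{3\delta}\le\zeta/100$ over line 4. Markov's inequality finishes the proof. ∎

### 3.3 Junta Testing

When $f$ is not a junta, Read may behave arbitrarily. The tester first checks that Read is nearly linear. It then checks that the reading determines $f$. The number of checks depends on neither $n$ nor $s$.

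> **Algorithm 3: Junta testing**
>
> Set $h=\lceil100k/\varepsilon\rceil$ and $\zeta=c_0(\varepsilon/h)^2$ for a small absolute constant $c_0$.
>
> 1. Run Coordinates$(\zeta)$. Write $b(y)=\mathrm{Read}(y)+\zeta^{-1}V^{1/2}Z$.
> 2. Repeat $O(1/\zeta)$ times: draw independent $y_1,y_2\sim\gamma$ and a uniform angle $\phi$. The trial fails if
> $$\|\mathrm{Read}(y_1\cos\phi+y_2\sin\phi)-\mathrm{Read}(y_1)\cos\phi-\mathrm{Read}(y_2)\sin\phi\|_V>3.$$
> Reject if more than a $4.5\zeta$ fraction of the trials fail.
> 3. Repeat $O(1/\varepsilon)$ times: draw independent $y_0,\dots,y_h\sim\gamma$ and compute $b_i=b(y_i)$. Using only the $b_i$, choose a unit vector $z\in\mathbb R^h$ with $\sum_{i=1}^hz_ib_i=b_0$. The trial fails if such a $z$ exists and $f(\sum_{i=1}^hz_iy_i)\ne f(y_0)$. Reject if more than an $\varepsilon/2$ fraction of the trials fail.
> 4. Accept.

**Theorem 1.** Algorithm 3 solves Problem 1 with probability at least $0.9$ using $\mathrm{poly}(k/\varepsilon)\,\tilde O(\log s)$ queries.

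*Proof.* The query bound follows from Proposition 2. Fix the outcome of line 1, and let $\nu$ be the law of $(y,b(y))$ for $y\sim\gamma$. It has a density on $\mathbb R^{n+k}$.

Suppose $\nu$ is within total variation distance $\vartheta$ of a centered Gaussian $\nu'$ whose first marginal is $\gamma$. We claim that the failure probability $q$ of a trial in line 3 satisfies
$$\big|q-2\,\mathbb E_{\nu'}\mathrm{Var}(f(y)\mid b)\big|\le(h+1)\vartheta+\varepsilon/50.\tag{9}$$
Replacing $\nu$ by $\nu'$ changes $q$ by at most $(h+1)\vartheta$. Under $\nu'$ we can write $y=Fb+y^\perp$, where $F$ is a fixed matrix and $y^\perp$ is a centered Gaussian independent of $b$. When $z$ exists,
$$\sum_{i=1}^hz_iy_i=Fb_0+\sum_{i=1}^hz_iy_i^\perp.$$
Given all the $b_i$, this vector and $y_0$ are independent samples of $y$ conditioned on $b=b_0$. Their labels differ with probability $2\,\mathrm{Var}(f(y)\mid b=b_0)$.

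If $b_0b_0^\top\preceq\sum_{i\ge1}b_ib_i^\top$, then the linear system for $z$ has a solution of norm at most $1$. Since $h>k$, it then has one of norm exactly $1$. By (2), $z$ exists with probability at least $1-\varepsilon/50$. This proves (9).

*Completeness.* Assume the conclusions of Proposition 2. By (a), a trial in line 2 fails with probability at most $3\zeta$. Also by (a), $\nu$ is within $2\zeta$ of the law of $(y,\,c(y)+\zeta^{-1}V^{1/2}Z)$. Then (b) and (9) give $q\le\varepsilon/4$. By the Chernoff bound, each of lines 2 and 3 rejects with probability at most $0.01$.

*Soundness.* Let $f$ be $\varepsilon$-far from every linear $k$-junta. If a trial in line 2 fails with probability above $6\zeta$, that line rejects with probability at least $0.99$. So assume otherwise.

We compare reading a rotated pair with rotating the readings of the pair. Apply the assumption at the angles $\phi$ and $\phi+\pi/2$. Except with probability $12\zeta$, the two results differ by at most $3$ in $V$-norm in each of their two components. The Gaussian noise added to the pair is invariant under $R_\phi$. Hence
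$$\mathbb E_\phi\,d_{\rm TV}(\nu^{\otimes2},R_\phi\nu^{\otimes2})\le12\zeta+3\sqrt2\,\zeta/2\le15\zeta.$$
By Lemma 3, $\nu$ is within $O(\sqrt\zeta)$ of a centered Gaussian. Replace the first marginal of this Gaussian by $\gamma$, keeping the conditional law of $b$ given $y$. This at most doubles the distance, and gives a centered Gaussian $\nu'$.

Under $\nu'$, $b$ equals $\ell(y)$ plus independent noise, for a linear map $\ell\colon\mathbb R^n\to\mathbb R^k$. Let $\bar f=\mathbb E[f(y)\mid\ell(y)]$. Rounding $\bar f$ gives a linear $k$-junta, so
$$2\,\mathbb E_{\nu'}\mathrm{Var}(f(y)\mid b)\ge2\,\mathbb E[\bar f(1-\bar f)]\ge\mathbb E\min\{\bar f,1-\bar f\}\ge\varepsilon.$$
For small $c_0$, (9) gives $q\ge3\varepsilon/4$. Line 3 then rejects with probability at least $0.99$. ∎

**Corollary 1.** Within the same query bound, and with success probability at least $2/3$, one can accept every linear $k$-junta of surface area at most $s$ and reject every function that is $\varepsilon$-far from all linear $k$-juntas of surface area at most $(1+\varepsilon)s$.

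*Proof.* Let $\mathrm{NS}_t(f)$ be the probability that $f$ differs on two $e^{-t}$-correlated standard Gaussian points. We use two published facts, in the form given in [3, Theorems 10 and 11] and [5, Lemma 15].

- Ledoux [12]: $\mathrm{NS}_t(f)\le2\sqrt{t/\pi}\,\mathrm{surf}(f)$.
- Neeman [13]: if $g$ is the indicator of a set with $C^1$ boundary and $\xi>0$ is small, then $g$ is $\mathrm{NS}_t(g)/\xi$-close to a Boolean function of surface area at most $(1+O(\xi))\sqrt{\pi/2}\;\mathrm{NS}_t(g)/\sqrt{e^{2t}-1}$.

Let $\xi$ be a small constant multiple of $\varepsilon$, and choose $t$ with $2\sqrt{t/\pi}\,s=\xi^2$. Estimate $\mathrm{NS}_t(f)$ within $\xi^3$ using $O(\xi^{-6})$ queries, and reject if the estimate exceeds $\xi^2+\xi^3$. Then run Algorithm 3 with distance parameter $\xi^3$. Completeness follows from Ledoux's bound.

For soundness, suppose $f$ is accepted with probability above $1/3$. Then $\mathrm{NS}_t(f)\le\xi^2+2\xi^3$, and $f$ is $\xi^3$-close to some junta $g(Wx)$. After changing $g$ on a set of measure $\xi^3$, its boundary is smooth and $\mathrm{NS}_t(g)\le\xi^2+6\xi^3$. Neeman's theorem in $\mathbb R^k$ now gives a linear $k$-junta that is $O(\xi)$-close to $f$ and has surface area at most $(1+O(\xi))s$. ∎

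### 3.4 Subspace Estimation

To make the subspace explicit, we fit a linear map to $O(n)$ readings. We claim no running time bound for this fit.

**Theorem 2.** Problem 2 can be solved with probability at least $0.9$ using $n\cdot\mathrm{poly}(k/\varepsilon)\,\tilde O(\log s)$ queries.

*Proof.* Run Coordinates$(\zeta)$ with $\zeta=\varepsilon/(100k)$, and assume the conclusions of Proposition 2. Call Read on $O(n)$ independent Gaussian points. For each $i\le k$, choose $w_i\in\mathbb R^n$ to maximize the number of these points satisfying
$$|\langle w_i,y\rangle-(V^{-1/2}\mathrm{Read}(y))_i|\le1.\tag{10}$$
Output the span of $w_1,\dots,w_k$.

The events (10) form a class of VC dimension $O(n)$. With probability $0.99$, all their empirical frequencies are therefore within $0.05$ of their probabilities. The $i$-th row $w_i^*$ of $V^{-1/2}M^{-1}W$ satisfies (10) with probability at least $0.99$, so $w_i$ does with probability at least $0.89$. Thus $\Pr[|\langle w_i-w_i^*,y\rangle|\le2]\ge0.88$, which forces $\|w_i-w_i^*\|\le2$.

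Let $\ell(y)=(\langle w_i,y\rangle)_{i\le k}$. The laws of $(y,\,\ell(y)+Z/\zeta)$ and $(y,\,V^{-1/2}c(y)+Z/\zeta)$ are within $\sqrt k\,\zeta$ in total variation. By Proposition 2(b), the second observation predicts $f(y)$ with error at most $2\zeta$. So the first predicts it with error at most $(2+\sqrt k)\zeta\le\varepsilon$. Fixing a suitable value of $Z$ gives a predictor that depends only on $\ell(y)$. ∎

## 4 Lower Bounds

Both problems require a logarithmic dependence on $s$. Below, $\varepsilon=10^{-3}$ and $s\ge(C_1k)^9$ for a large absolute constant $C_1$.

**Theorem 3.** For $n\ge k+1$, any algorithm that solves Problem 1 with probability $2/3$ makes $\Omega(k\log s)$ queries.

The proof extends the random strips of [5] to $k$ dimensions. To tell the two cases apart, a tester must place two distant queries in one thin column. This requires $\Omega(k\log s)$ bits about the direction of the column.

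**Theorem 4.** For $n\ge3k$, any algorithm that solves Problem 2 with probability $2/3$ makes $\Omega(nk\log s)$ queries.

This is a counting argument, like the gradient estimation lower bound of [16]. Both proofs appear in Appendix B.

## 5 Conclusions

For fixed $k$ and small fixed $\varepsilon$, the adaptive query complexity of testing linear juntas is $(\log s)^{1+o(1)}$, whereas the non-adaptive complexity is polynomial in $s$ [5]. Technically, a biased localization process takes the place of binary search, and a rotation test verifies its output at a cost independent of precision.

Three questions remain. First, our upper bounds contain a factor $(\log\log s)^{13}$, and we do not know whether any such factor is needed. Second, our polynomial in $k/\varepsilon$ has large degree and does not match the lower bounds. Third, our completeness proof uses exact invariance, so it does not give a tolerant tester.

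## References

1. M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.
2. J. Briët, D. Castro-Silva, M. Walter, F. Witteveen. Testing bosonic and fermionic Gaussian states with a constant number of copies. arXiv:2610.06794.
3. X. Chen, A. De, Y. Huang, S. Nadimpalli, R. Servedio, T. Yang. Sublinear-query relative-error testing of halfspaces. arXiv:2604.01557.
4. M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
5. A. De, E. Mossel, J. Neeman. Is your function low-dimensional? *COLT*, 2019. arXiv:1806.10057.
6. A. De, E. Mossel, J. Neeman. Robust testing of low-dimensional functions. *STOC*, 2021. arXiv:2004.11642.
7. I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. *FOCS*, 2024.
8. I. Diakonikolas, D. Kane, M. Ma. Active learning of general halfspaces: label queries vs membership queries. arXiv:2501.00508.
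9. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
10. V. Iyer, B. O'Gorman, O. Parekh, K. Thompson, A. Zhao. Optimal testing of fermionic and bosonic Gaussian states. arXiv:2609.39113.
11. M. Kac. On a characterization of the normal distribution. *Amer. J. Math.*, 1939.
12. M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.*, 1994.
13. J. Neeman. Testing surface area with arbitrary accuracy. *STOC*, 2014.
14. G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.
15. N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.
16. X. Tao, C. Zhang, H. Wang, Y. Zhang, T. Li. Gradient testing and estimation by comparisons. arXiv:2405.11454.
17. M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
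18. M. Yaghubi Rad, R. Puig, S. Hassanandani, L. Coffman, J. Eisert, C. Bravo-Prieto, A. A. Mele. Testing quantum Gaussianity with constant sample complexity. arXiv:2609.40270.

## A Auxiliary Lemmas for the Upper Bounds

### A.1 Proof of Lemma 1

Let $\mathcal S=g^{-1}(1)$, and let $r_j\to0$ attain the limit inferior defining $\mathrm{surf}(g)$. Put $g_j=\max\{0,1-\mathrm{dist}(\cdot,\mathcal S)/r_j\}$. Then $\limsup_j\int\|\nabla g_j\|\,d\gamma\le s$. Also $g_j\to g$ in $L^1(\gamma)$, and hence, by boundedness, in $L^2(\omega)$ for every window $\omega$. Define
$$\mathrm{per}(\omega)=\liminf_j\int\|\nabla g_j\|\,d\omega.$$

For (a), apply Pisier's inequality [14], $\mathbb E|\varphi(Z)-\varphi(Z')|\le\sqrt{\pi/2}\,\mathbb E\|\nabla\varphi(Z)\|$, to $\varphi(z)=g_j(\mu+C^{1/2}z)$. The left side tends to $2p(1-p)$.

For (b), note that $\int\nabla g_j\,d\omega=\int g_j(x)\,C^{-1}(x-\mu)\,d\omega(x)$, which tends to $\nabla_\mu p$.

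Part (c) is Fatou's lemma. ∎

### A.2 Proof of Lemma 2

Write $Y=X'+\sum_iC_i^{1/2}Z_i$, where $X'\sim N(0,I-C)$ and all terms are independent. Resample the $Z_i$ one at a time. When $Z_i$ is resampled, the other terms sum to an independent vector with law $N(0,I-C_i)$.

The likelihood ratio of this law with respect to $N(0,(1-\frac1{4k})I)$ has second moment $\prod_{j=1}^k(1-t_j^2)^{-1/2}$. Here the $1+t_j$ are the eigenvalues of $(I-C_i)/(1-\frac1{4k})$, so $0\le t_j\le1/(3k)$ and the product is at most $2$. By Cauchy–Schwarz, resampling $Z_i$ changes the label with probability at most $2\sqrt{\mathrm{inst}(C_i)}$. Therefore
$$\mathbb E\,\mathrm{Var}(g(Y)\mid X')\le\sum_i\sqrt{\mathrm{inst}(C_i)}.$$

Expand $g$ in Hermite polynomials in an eigenbasis of $C$, with eigenvalues $c_j$. Then
$$\mathbb E\,\mathrm{Var}(g(Y)\mid X')=\sum_\alpha\hat g(\alpha)^2\Big(1-\prod_j(1-c_j)^{\alpha_j}\Big).$$
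The quantity in the lemma is the same sum with $1-c_j$ replaced by $(1+Kc_j)^{-1}$. The claim follows from $(1+Kc_j)^{-1}\ge(1-c_j)^K$ and $1-u^K\le K(1-u)$ for $u\in[0,1]$. ∎

### A.3 Proof of Lemma 3

Let $\Pi$ be the orthogonal projection on $L^2(\mathbb R^d\times\mathbb R^d)$ obtained by averaging over the $R_\phi$. For a real unit vector $\psi\in L^2(\mathbb R^d)$, define
$$e=(I-\Pi)(\psi\otimes\psi),\qquad\epsilon=\|e\|^2,\qquad\chi(y)=\int e(y,y')\psi(y')\,dy'.$$
The function $e$ is symmetric, $\langle\chi,\psi\rangle=\epsilon$, and $\|\chi\|^2\le\epsilon$. When $\psi$ is the square root of the density of $\nu$, $\epsilon$ is the average squared Hellinger distance between $\nu^{\otimes2}$ and $R_\phi\nu^{\otimes2}$. In that case $\epsilon\le\delta$. We may assume $\delta\le10^{-4}$.

The group $SO(3)$ acts on $L^2((\mathbb R^d)^3)$ by mixing the three copies. Let $\Pi_{ij}$ be $\Pi$ on copies $i,j$. In the irreducible representation of degree $l\ge1$, these three operators project onto the zonal harmonics of three orthogonal axes. The pairwise inner products of these unit vectors equal the Legendre value $P_l(0)\in[-1/2,3/8]$. So $\sum_{i<j}\Pi_{ij}$ has norm $\max\{1+2P_l(0),\,1-P_l(0)\}\le7/4$ there.

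It follows that $\mathcal H=\sum_{i<j}(I-\Pi_{ij})$ satisfies $\mathcal H^2\succeq\frac54\mathcal H$. Evaluating on $\psi^{\otimes3}$ gives $3\epsilon+6\|\chi\|^2\ge\frac{15}4\epsilon$, that is, $\|\chi\|^2\ge\epsilon/8$.

Now consider $\psi-\chi$, whose squared norm is at least $1-2\epsilon$. We have
$$(I-\Pi)(\psi-\chi)^{\otimes2}=(I-\Pi)(e-\chi\otimes\psi-\psi\otimes\chi+\chi\otimes\chi),$$
$$\|e-\chi\otimes\psi-\psi\otimes\chi\|^2=\epsilon-2\|\chi\|^2+2\epsilon^2\le\tfrac34\epsilon+2\epsilon^2.$$
For $\epsilon\le10^{-4}$, replacing $\psi$ by $(\psi-\chi)/\|\psi-\chi\|$ therefore multiplies $\sqrt\epsilon$ by at most $0.9$. It moves $\psi$ by at most $2\sqrt\epsilon$.

The iterates converge to a unit vector $\psi_*$ within $20\sqrt\delta$ of the initial $\psi$, and $\psi_*\otimes\psi_*$ is rotation invariant. Two i.i.d. real random variables with a rotation-invariant joint law are centered Gaussian (Maxwell's theorem; see [11]). Applying this to every linear functional shows that $\psi_*^2$ is a centered Gaussian density. Finally, $d_{\rm TV}(\psi^2,\psi_*^2)\le\|\psi-\psi_*\|$. ∎

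## B Proof Details of the Lower Bounds

### B.1 Random Grids

Let $\sigma=s/(4k)$ and $d\in\{k,k+1\}$. Let $D$ be the $d\times d$ diagonal matrix whose first $k$ entries are $\sigma$ and whose remaining entry, if any, is $1$. For a fixed offset $u$, the *cell* of $x\in\mathbb R^d$ is $\lfloor Dx+u\rfloor$. Its *column* is the list of the first $k$ coordinates of its cell.

A Gaussian of variance at least $1$, reduced modulo $1$, has density at most $3/2$. Hence any Boolean function of the column has surface area at most $3k\sigma\le s$.

**Lemma 4.** Let $g$ assign independent fair bits to the cells. With probability at least $0.99$, the following holds for every $W\in\mathbb R^{d\times n}$ with orthonormal rows and every $r\in\mathbb R^n$ with $\|r\|\le2$ and $\|DWr\|_\infty=1$. The function $g(Wx)$ has distance more than $10^{-3}$ from every function invariant under translation by $r$.

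*Proof.* For $\|Dv\|_\infty=1$, let $q(v)=\Pr_{x\sim\gamma}[g(x)\ne g(x+v)]$. The two points always lie in different cells, so $\mathbb E\,q(v)=1/2$. Changing the bit of a cell $\mathcal C$ changes $q(v)$ by at most $\gamma(\mathcal C)+\gamma(\mathcal C-v)$. The squares of these numbers sum to at most $4\sigma^{-k}$. McDiarmid's inequality gives $\Pr[q(v)<0.4]\le e^{-\sigma^k/200}$.

By the density bound above, $|q(v)-q(v')|\le2d\,\|D(v-v')\|_\infty$. A union bound over a net of size $(O(d))^d$ shows that, with probability $0.99$, $q(v)\ge0.3$ for all such $v$.

Suppose $g(Wx)$ agrees with an $r$-invariant function outside a set of measure at most $\varepsilon=10^{-3}$. Cauchy–Schwarz gives $q(Wr)\le\varepsilon+e^{\|r\|^2/2}\sqrt\varepsilon<0.3$, a contradiction. ∎

We also use the standard fact that a cap of radius $t$ on the unit sphere of $\mathbb R^d$ has normalized measure at most $(O(t))^{d-1}$.

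### B.2 Proof of Theorem 3

Take $d=k+1$. Let $W$ apply a Haar-random orthogonal matrix to the first $k+1$ coordinates. The other coordinates play no role, so we assume the queries lie in $\mathbb R^{k+1}$. Let $u$ be zero except for a last entry uniform in $[0,1)$.

In the YES distribution, $f(x)=g(Wx)$, where $g$ assigns independent fair bits to the columns. This is a linear $k$-junta of surface area at most $s$.

In the NO distribution, the bits are assigned to the cells. Every $k$-dimensional subspace of $\mathbb R^n$ is orthogonal to some nonzero $r$ in the row space of $W$. Scaling $r$ so that $\|DWr\|_\infty=1$ gives $\|r\|\le2$. By Lemma 4, $f$ is $\varepsilon$-far from all linear $k$-juntas with probability at least $0.99$.

Fix a deterministic decision tree of depth $q\le(k/10)\log_2\sigma$. Couple its two executions by using the same $W$ and $u$ and drawing bits when first needed. The executions agree until two queries share a column but not a cell. We bound the probability of this event in the YES execution, whose path is independent of $u$.

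A pair of queries at distance at most $\sigma^{-1/2}$ is separated in the last cell coordinate with probability at most $\sigma^{-1/2}$ over $u$. Such pairs contribute at most $q^2\sigma^{-1/2}$.

If a more distant pair $x,x'$ shares a column, then $W(x-x')/\|x-x'\|$ lies within $O(\sqrt{k/\sigma})$ of the last coordinate axis. For a fixed pair, this has probability at most $(O(\sqrt{k/\sigma}))^k$. The whole tree contains at most $4^q\le\sigma^{k/5}$ pairs.

For large $C_1$, the two contributions sum to less than $0.1$. Yao's principle gives a lower bound of $\Omega(k\log\sigma)=\Omega(k\log s)$. ∎

### B.3 Proof of Theorem 4

Take $d=k$ and $u=0$, and fix a function $g$ satisfying Lemma 4. Let $f(x)=g(Wx)$, where the rows $w_1,\dots,w_k$ of $W$ form a uniformly random orthonormal frame.

A correct output $E$ lies within distance $1/\sigma$ of every $w_i$. Otherwise some unit vector orthogonal to $E$ has inner product more than $1/\sigma$ with some $w_i$. Scaling it down gives an $r\perp E$ with $\|DWr\|_\infty=1$, contradicting Lemma 4.

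Fix $E$. Given the earlier rows, $w_i$ is uniform on the unit sphere of a subspace of dimension $d'\ge n-k+1$. The points of this sphere within $1/\sigma$ of $E$ can be covered by $(3\sigma)^k$ caps of radius $4/\sigma$. Their total measure is at most $2^{O(n)}\sigma^{-(d'-1-k)}\le2^{O(n)}\sigma^{-n/3}$.

Thus a fixed $E$ is correct with probability at most $\sigma^{-\Omega(nk)}$. A deterministic tree of depth $q$ has at most $2^q$ outputs. By Yao's principle, success probability $2/3$ requires $q=\Omega(nk\log s)$. ∎
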